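# The Message Cost of Locally Self-Adjusting Hypercubic Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Huq and Ghosh (2019) proposed two self-adjusting algorithms for hypercubic networks. For a request with working set number $T$, they state a message complexity of $O(\log T)$ when all requests involve a single server, and an amortized $O(T)$ in general. We show that this exponential gap is essentially unavoidable when every link crossed by a request or by a migrating node is charged. For any fixed $\varepsilon>0$, no algorithm has amortized cost $O(T/\log^{1+\varepsilon}T)$ with a constant independent of the number of nodes $n$, even if it is centralized and offline. There is also a periodic sequence on which the average of $\log T$ is $O(1)$ and every algorithm pays $\Omega(\log n/\log^* n)$ per request on average, while a static hypercube pays at most $\log n$. For every fixed $0<\alpha<1$, we show that the best possible ratio between the total cost and the sum of $T^\alpha$ is $\Theta(\log n/\log\log n)$. At $\alpha=1$ it drops to $\Theta(1)$. The upper bounds are attained in expectation, against an oblivious adversary, by centralized online algorithms whose control messages are not charged.

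## 1 Introduction

A self-adjusting network moves frequently communicating nodes close to each other. Huq and Ghosh [7, 8] evaluate such networks with a pairwise version of the working set number of Sleator and Tarjan [12]. The working set number $T$ of a request $(u,v)$ counts the nodes connected to $u$ by the requests made since $u$ and $v$ last communicated.

Their algorithm DyHypes [8] is designed to serve a request in amortized $O(\log T)$ *rounds*. It moves many nodes in parallel, and its stated amortized message complexity is $O(T)$. Their single-server algorithm DyHypesServer has a stated message complexity of only $O(\log T)$. In this paper, we ask how far the general bound can be lowered towards the single-server bound.

We charge one unit for every link crossed by a request or by a migrating node. For a function $g$, we study the best possible ratio between this cost and the sum of $g(T)$ over all requests. An amortized bound of $O(g(T))$ means that this ratio stays bounded as $n$ grows. Table 1 summarizes our results.

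| Budget $g(T)$ | Lower bound on the ratio (offline) | Upper bound on the ratio (online, centralized) |
|---|---|---|
| $\log^c T$, $c\ge1$ | $\Omega(\log n/\log^* n)$ | $O(\log n)$, trivially |
| $T^\alpha$, $0<\alpha<1$ | $\Omega(\log n/\log\log n)$ | $O(\log n/\log\log n)$ |
| $T/\log^\beta T$, $\beta>1$ | $\Omega(\log\log n)$ | implied by the row above |
| $T$ | $\Omega(1)$, trivially | $O(1)$ |

*Table 1: Results summary. The hidden constants depend on $c$, $\alpha$ and $\beta$.*

For a single source in a complete binary tree, Avin, Mondal and Schmid [3] show that the sum of $\log T$ is the optimal cost up to a constant factor, even when every swap of neighbors is charged; see also [2]. Our first row shows that the analogue for pairwise requests in hypercubes fails by almost the largest conceivable factor. The lower bounds for self-adjusting lines [4] and for dynamic balanced partitioning [1] compare online with offline algorithms, whereas ours apply to the offline optimum itself. We know of no earlier result that excludes even $O(\log T)$ amortized messages per request. Our results do not contradict bounds on the number of rounds.

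### 1.1 Our Contributions

1. We construct periodic request sequences, supported on the edges of a tree, that prove the lower bounds in Table 1 (Theorem 1).
2. We propose a randomized algorithm LazyLabels that matches the lower bound for every fixed $0<\alpha<1$ (Theorem 2).
3. We propose a randomized algorithm NestedCells with expected amortized cost $O(T)$ (Theorem 3). In our cost measure, the linear bound stated in [8] is therefore attainable by a centralized algorithm, and cannot be improved by a factor of $\log^{1+\varepsilon}T$.

The lower bound uses the expander lifts of Bilu and Linial [5] and of Marcus, Spielman and Srivastava [10]. It also uses two standard arguments: expanders embed poorly in $\ell_1$ [9], and subtrees of a treap are typically small [11]. LazyLabels uses union by size, and a random threshold in the spirit of the shifting technique [6]. Keeping the components of a request graph together is a familiar idea in online partitioning [1].

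## 2 Model and Definitions

Let $V$ be a set of $n=2^N$ nodes. A *placement* is a bijection $\pi:V\to\{0,1\}^N$, and $d$ denotes Hamming distance. We write $\log$ for $\log_2$, and assume that $N$ is larger than a suitable constant.

### 2.1 Computational and Self-Adjusting Model

A request sequence $\sigma=(\sigma_1,\dots,\sigma_m)$ consists of unordered pairs of distinct nodes. An algorithm serves $\sigma_t=\{u,v\}$ in its current placement $\pi_t$ and then moves to a placement $\pi_{t+1}$.

**Definition (*Cost*).** The cost of request $t$ is
$$\mathrm{cost}_t=d(\pi_t(u),\pi_t(v))+\sum_{x\in V}d(\pi_t(x),\pi_{t+1}(x)).$$
The two terms are the *routing cost* and the *migration cost*.

Suppose that a node migrates by sending its identifier along the links of the hypercube, and that a message carries $O(1)$ identifiers over one link. Then the number of messages is at least a constant times this cost. The same holds for routing hops plus swaps of neighbors, the measure used in [3, 4].

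The message bounds in [8] can also be read as counting one message for each transfer across a subcube of dimension $O(\log T)$. In our units they then become $O(T\log T)$ and $O(\log^2T)$, and the gap between them is still unavoidable. We make no claim about models in which a migration over an arbitrary distance has unit cost.

The model of [8] also requires $u$ and $v$ to be *siblings* in $\pi_{t+1}$, which means that their coordinates differ only in the last bit. Our lower bounds do not use this rule. By the next lemma, our algorithms may ignore it too.

**Lemma 1 (Sibling Lemma).** *Any online algorithm can be made to obey the sibling rule while its total cost grows by a factor of at most 13.*

*Proof.* Simulate the algorithm, but use the placement $\pi'_{t+1}$ obtained from $\pi_{t+1}$ by exchanging $v$ with the sibling of $u$. Since $d(\pi_{t+1}(u),\pi_{t+1}(v))\le \mathrm{cost}_t$, the total displacement between the two placements is at most $2(\mathrm{cost}_t+1)\le4\,\mathrm{cost}_t$. By the triangle inequality, the new cost of request $t$ is at most $5\,\mathrm{cost}_t+8\,\mathrm{cost}_{t-1}$. ∎

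### 2.2 Working Set Numbers and Budgets

Let $\mathcal G[a,b]$ be the graph on $V$ with edges $\sigma_a,\dots,\sigma_b$.

**Definition (*Working Set Number*).** Suppose that the pair $\sigma_t$ was last requested at time $t'<t$. Then $T_t$ is the number of nodes in the component of $\mathcal G[t',t-1]$ that contains the pair. We call the period between $t'$ and $t$ a *pause* of the pair. If the pair has not been requested before, then $T_t=n$.

The convention for first requests is that of [7], while [8] uses other values that are at most $n$. There are fewer than $n^2$ first requests, so the choice does not affect the next definition.

**Definition (*Ratio*).** An algorithm on $n$ nodes has ratio $r$ for the *budget* $g$ if, for some $b$ independent of $\sigma$ and for every fixed sequence $\sigma$,
$$\mathbb E\sum_t \mathrm{cost}_t\ \le\ r\sum_t g(T_t)+b.$$

For $g(T)=\lceil\log T\rceil$, the sum on the right is the working set bound $WS(\sigma)$ of [8].

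## 3 Limits of the Working Set Bound

In this section $g:[1,\infty)\to[1,\infty)$ is nondecreasing, $g(x)/x$ is nonincreasing, and
$$\gamma:=\sum_{i\ge0}g(2^i)/2^i<\infty.$$
It follows that $g(x+y)\le g(x)+g(y)$, and that $g(\lambda x)\le\lambda g(x)$ for $\lambda\ge1$. The functions
$$(c+\ln x)^c,\qquad x^\alpha,\qquad x\Big(\frac{\beta}{\beta+\ln x}\Big)^\beta$$
satisfy these conditions. For $x\ge2$ they agree, up to constant factors, with the first three budgets in Table 1.

*Proof Idea.* We request the edges of leaf-to-leaf paths in a shallow tree. The pairs of endpoints form an expander, so a typical path costs $\Omega(N)$, whether the algorithm routes or migrates.

The difficulty is to keep the working set numbers small. An edge near a leaf waits a long time between uses, and the rest of the tree is active in the meantime. We add requests so that, during every long pause of an edge, one of the two edges directly above it stays idle. The idle edge separates it from the rest of the tree.

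### 3.1 The Request Sequence

Let $k=N-2$ and $F=2^k=n/4$. Fix integers $0=k_0<k_1<\dots<k_L=k$. Put $F_j=2^{k_j}$ for $j\le L$, and $F_{L+1}=F$.

**The tree.** A *half-tree* has the binary strings of length $k-k_j$ as its nodes of height $j$, for $0\le j\le L$. The parent of a node is its prefix at the next height. The subtree of a node of height $j$ has $F_j$ leaves and fewer than $2F_j$ nodes. An edge between heights $j-1$ and $j$ has *level* $j$.

We take a left and a right half-tree and join their roots by an edge, the *bridge*. The resulting tree has fewer than $n$ nodes, which we identify with distinct nodes of $V$.

Call a bijection $\phi$ of $\{0,1\}^k$ *prefix-preserving* if, for every $\ell$, the first $\ell$ bits of $\phi(x)$ depend only on the first $\ell$ bits of $x$. Such a map extends to an isomorphism from the left half-tree to the right one.

**Lemma 2 (Pairing Lemma).** *There are four prefix-preserving bijections $\phi_1,\dots,\phi_4$ with the following property. The pairs $\{x,\phi_i(x)\}$, with $x$ a left leaf and $\phi_i(x)$ a right leaf, form a 4-regular graph $H$ in which every set $S$ of leaves has at least $|S|(2F-|S|)/(4F)$ edges to its complement.*

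*Proof.* We use two published facts.

- Every 4-regular graph has a signing of its edges for which all eigenvalues of the signed adjacency matrix are at most $2\sqrt3$ [10, Theorem 5.3].
- The spectrum of the corresponding 2-lift is the union, with multiplicities, of the spectra of the unsigned and the signed matrix [5, Lemma 3.1].

For strings of length 2, take the four maps $x\mapsto x\oplus z$. They form $K_{4,4}$, whose second largest eigenvalue is 0. To add a bit, take a signing as above and set $\phi_i(xb)=\phi_i(x)b'$. Here $b'=b$ if the edge $\{x,\phi_i(x)\}$ is positive, and $b'=1-b$ otherwise. The new maps are prefix-preserving, and their graph is the 2-lift.

By induction, the second largest eigenvalue of $H$ is at most $2\sqrt3$. Applying the Laplacian of $H$ to the indicator vector of $S$ shows that at least $(4-2\sqrt3)|S|(2F-|S|)/(2F)$ edges leave $S$. Finally, $4-2\sqrt3>1/2$. ∎

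A path from a left leaf to a right leaf has $2L+1$ edges. We number their *positions* from left to right.

**Lemma 3 (Path Order Lemma).** *There are a linear order on the positions and numbers $w_p$, with $\sum_pg(w_p)\le8\gamma(2L+1)$, such that the following holds. Every subpath through position $p$ in which $p$ comes first in the order, or comes last, has at most $w_p$ nodes.*

*Proof.* Take a uniformly random order. Let $X$ be the number of positions in the longest run $p,p+1,\dots$ in which $p$ comes first. Then $\Pr[X\ge\ell]\le1/\ell$, so
$$\mathbb E\,g(X)\le\sum_{i\ge0}2^{-i}g(2^{i+1})\le2\gamma.$$
There are four such variables, for runs to the left or right and for $p$ first or last. Their sum $w_p$ bounds the number of nodes as required, and $\mathbb E\,g(w_p)\le8\gamma$. Some order achieves at most the expected value of $\sum_p g(w_p)$. ∎

We also order the levels, with the even levels descending and then the odd levels ascending:
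$$\cdots\prec6\prec4\prec2\prec1\prec3\prec5\prec\cdots.$$
In this order, **each level $j$ lies strictly between the levels $j+1$ and $j+2$.**

To *play* a list of edges is to request them in order and then again in reverse order. We define three procedures.

- Sweep$(x,y)$ plays the edges of the path between the leaves $x$ and $y$, in the order of Lemma 3.
- Refresh$(x)$ plays the edges in the subtree of $x$, sorted by level according to $\prec$. Ties are broken in a fixed way.
- Visit$(x)$ is defined for a left node $x$ and a map $\phi$. If $x$ is a leaf, it runs Sweep$(x,\phi(x))$. Otherwise it runs:
  1. Refresh$(x)$ and Refresh$(\phi(x))$;
  2. Visit$(x')$ for each child $x'$ of $x$;
  3. Refresh$(x)$ and Refresh$(\phi(x))$ again.

A *phase* is a visit to the left root. A *period* consists of four phases, using $\phi_1,\dots,\phi_4$. Our request sequence repeats this period.

### 3.2 Cost and Budget of the Sequence

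**Lemma 4 (Cost Lemma).** *Every sequence of placements has cost at least $FN/96$ in every period.*

*Proof.* Let $\pi$ be the placement at the start of the period, and put
$$D=\sum_{\{x,y\}\in H}d(\pi(x),\pi(y)).$$
Apply Lemma 2 to each of the $N$ coordinate cuts and add. This shows that $D$ is at least $1/(4F)$ times the sum of the distances between all unordered pairs of leaves.

A Hamming ball of radius $N/4$ has at most $2^{0.82N}\le F$ points. So each of the $2F$ leaves is at distance more than $N/4$ from at least $F$ others. The sum of distances is therefore at least $F^2N/4$, and $D\ge FN/16$.

Each edge $\{x,y\}$ of $H$ has its own sweep in the period. At the start of that sweep, the length of any edge of the path is at most the routing cost of its first request in the sweep, plus the distance its endpoints travel during the sweep. Hence the distance between $x$ and $y$ at that moment is at most twice the cost of the sweep.

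Their distance in $\pi$ exceeds this by at most the distance that $x$ and $y$ travel during the period. The sweeps are disjoint in time, and each leaf lies on four edges of $H$. So $D$ is at most $2+4=6$ times the cost of the period. ∎

**Lemma 5 (Budget Lemma).** *In every phase after the first, $\sum_t g(T_t)=O(FL\Gamma)$, where*
$$\Gamma=\gamma+\sum_{j=1}^L\frac{g(F_{j+1})}{F_{j-1}}.$$

*Proof.* Each request in the phase ends a pause. We distinguish two kinds of pauses.

*Pauses with at least one end in a refresh.* Let $e$ be a left edge of level $j$; right edges are symmetric. Let $x_j$ be its upper endpoint, and let $x_{j+1},\dots,x_L$ be the ancestors of $x_j$. Within a phase, $e$ is requested

- by the opening refreshes of $x_L,\dots,x_j$,
- then by $F_{j-1}$ consecutive sweeps,
- and then by the closing refreshes of $x_j,\dots,x_L$.

So at most $4L+1$ pauses of $e$ of this kind end in the phase. If $j\ge L-1$, each has $T\le n=4F_{j+1}$. Assume that $j\le L-2$.

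Eight of these pauses lie inside Visit$(x_{j+1})$. That call touches only two subtrees of height $j+1$ and their ancestors. For these pauses, $T\le4F_{j+1}+2L$.

Consider any other pause of this kind. Both of its ends lie in refreshes. Let $e'$ and $e''$ be the edges of levels $j+1$ and $j+2$ above $e$. Every sweep that uses $e'$ or $e''$ occurs between the two refreshes of $x_{j+1}$ in a phase, and hence outside this pause. Every refresh that contains $e'$ or $e''$ also contains $e$. Thus only the refreshes at the ends of the pause can request $e'$ or $e''$ during it.

- If both ends lie in one refresh, it requests only levels $\succeq j$ during the pause.
- If they lie in two refreshes, these request only levels $\preceq j$ during the pause.

Since $j$ lies strictly between $j+1$ and $j+2$, one of $e'$ and $e''$ is not requested. All requests are tree edges, so the component of $e$ stays inside the subtree of $x_{j+1}$. Hence $T\le2F_{j+1}$.

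The edge $e$ therefore contributes at most $(4L+1)g(4F_{j+1})+8g(2L)$. There are $2F/F_{j-1}$ edges of level $j$, there are fewer than $4F$ edges in all, and $g(2L)\le2L\gamma$. The total is $O(FL\Gamma)$.

*Pauses with both ends in sweeps.* Let the edge have position $p$. If both ends lie in one sweep, then $T\le w_p$ by Lemma 3.

Otherwise the ends lie in two consecutive sweeps. Suppose first that these belong to one phase, and that their left leaves have their lowest common ancestor at height $i+1$. The two paths share a middle part. Their other nodes, and all refreshes between the two sweeps, lie in four subtrees of height $i$. On the shared part, only positions no later than $p$ in the order are requested during the pause. Hence
$$T\le w_p+8F_i.$$
If the sweeps belong to different phases, the same bound holds trivially with $i=L$.

A phase has $F$ sweeps, and each value of $i$ occurs for at most $F/F_i$ of them. The $F_i$ are distinct powers of two, so the total is at most
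$$2F\sum_pg(w_p)+(2L+1)\sum_{i=0}^L\frac F{F_i}\,g(8F_i)=O(FL\gamma).\qquad∎$$

**Theorem 1 (Lower Bound Theorem).** *Every algorithm, even a randomized offline one, has ratio*

1. *$\Omega(\log n/\log^*n)$ for the budget $\log^cT$, for every fixed $c\ge1$;*
2. *$\Omega(\log n/\log\log n)$ for the budget $T^\alpha$, for every fixed $0<\alpha<1$;*
3. *$\Omega(\log\log n)$ for the budget $T/\log^\beta T$, for every fixed $\beta>1$.*

*In each case this is witnessed by a periodic sequence on the edges of a tree, whose long-run average budget per request is $O(1)$.*

*Proof.* Repeat the period often enough that the additive constant and the first phase are negligible. By Lemmas 4 and 5, the ratio is $\Omega(N/(L\Gamma))$. A phase contains at least $FL$ requests, so the average budget is $O(\Gamma)$. It remains to make $\Gamma=O(1)$ with $L$ small.

Let $a$ be a large constant. Put $k_1=a$, $k_2=a+1$ and $k_{j+2}=\psi(k_j)$ for $j\ge1$, with $\psi$ as in the table below. Stop at the first term that reaches $k$, and lower it to $k$. In each case $\psi$ is strictly increasing on the integers $x\ge a$, and $\psi(a)>a+1$. Hence the $k_j$ are strictly increasing.

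| Budget | $\psi(x)$ | $g(F_{j+1})/F_{j-1}$ for $j\ge2$, with $x=k_{j-1}$ | $L$ |
|---|---|---|---|
| $\log^cT$ | $\lfloor2^{x/(2c)}\rfloor$ | $O(2^{-x/2})$ | $O(\log^*N)$ |
| $T^\alpha$ | $\lfloor x/\sqrt\alpha\rfloor$ | $O(2^{-(1-\sqrt\alpha)x})$ | $O(\log N)$ |
| $T/\log^\beta T$ | $x+\lfloor\frac{\beta-1}2\log x\rfloor$ | $O(x^{-(\beta+1)/2})$ | $O(N/\log N)$ |

The term $j=1$ of $\Gamma$ is a constant, and each bound in the third column is summable over the positive integers $x$. So $\Gamma=O(1)$, and the last column gives the three claims. ∎

## 4 Proposed Algorithm

### 4.1 Algorithm Overview and Notations

Fix $0<\alpha<1$. Algorithm LazyLabels gives every node an *address*, and tries to keep nodes with the same address in one small subcube. A change of address costs $O(N)$, and so does a request between different addresses. We need both events to be rare. The parameters are
$$s=2^{\lceil\sqrt N\rceil},\qquad M=n^3,\qquad C=\lceil3+2/\alpha\rceil.$$
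A subscript $t$ on the quantities defined below refers to the state after request $t$.

**Definition (*Horizon and Cluster*).** The horizon $h_t(u)$ is the maximum of $0$, $t-M$, and all $\tau\in[1,t]$ for which the component of $u$ in $\mathcal G[\tau,t]$ has more than $s$ nodes. The cluster of $u$ is its component in $\mathcal G[h_t(u)+1,t]$.

Horizons never decrease, and clusters have at most $s$ nodes. If $v$ lies in the cluster of $u$, then the two nodes share their component in $\mathcal G[\tau,t]$ for all $\tau\le h_t(u)+1$. So they have the same horizon, and the clusters partition $V$.

**Definition (*Live*).** A pair $\{u,v\}$ is live at time $t$ if it was requested in $(h_t(u),t]$. A node is live if it belongs to a live pair. Nothing is live at times $t\le0$.

By the preceding observation, this definition is symmetric in $u$ and $v$. A pair that is not live can become live only by being requested.

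### 4.2 Major Challenge and Key Idea

Clusters change too often for the nodes to follow them. We first define *labels* that agree on live pairs and change only $O(N^2)$ times per request. Each node then follows only a random sample of these changes. The sample is shared by all nodes, so a pair that stays live stays together.

A node that takes part in many requests between two samples can afford to follow every change, and it does so. A pair can now be separated when just one of its nodes has passed the threshold for "many". We choose this threshold at random from $\Theta(\log N)$ widely spaced values.

### 4.3 The Algorithm: LazyLabels

**Labels.** If $u$ is not live at time $t$, its label $A_t(u)$ is its own name. Otherwise, let $r$ be the unique integer in $(h_t(u),t]$ that is divisible by the largest power of two. Run union by size on $\sigma_r,\dots,\sigma_t$, starting from singletons and breaking ties by a fixed rule. Let $z$ be the leader of the set containing $u$. Then $A_t(u)=(r,z)$.

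**Addresses.** Let $K_i=N^{4C^i}$ for $i\ge0$. Let $\Lambda$ be the number of indices $i$ with $K_i\le s^\alpha/N$, so that $\Lambda=\Theta(\log N)$. At the start, choose $K$ uniformly among these $\Lambda$ values.

*Mark* each time independently with probability $N^{-3}$. A node $u$ *synchronizes* at time 0, and at every marked time $t$ with $A_t(u)\ne A_{t-1}(u)$. Its *counter* $c_t(u)$ is the number of requests involving $u$ strictly after its last synchronization, up to time $t$.

- If $c_t(u)<K$, then $u$ is *lazy*. Its address is the label it had at its last synchronization.
- If $c_t(u)\ge K$, then $u$ is *eager*. Its address is $A_t(u)$.

**Placement.** Divide the hypercube into subcubes of $q=s^2$ coordinates, called *cells*. Hash each address independently to a uniformly random cell, and fix an independent uniformly random priority order on the nodes.

Among the nodes whose addresses hash to a cell, the $q$ of highest priority are its *residents*; if there are fewer than $q$, all are residents. The remaining nodes are *exiles*. We keep every resident in its cell and let the exiles fill the other coordinates.

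Establishing this invariant costs at most $nN$, once. After each request, we process the address changes one at a time and restore the invariant as in Lemma 6 below.

## 5 Analysis

The first lemma applies to the placement rule in any cube, for any $s\le q$. An *update* either changes the address of one node, or replaces one node by a new node at the same coordinate.

**Lemma 6 (Placement Lemma).** *After an update, at most two exchanges of pairs of nodes restore the invariant. Suppose that, at a given time, the set of nodes and their addresses are independent of the hash and the priorities, and that each address has at most $s$ holders. Then a given node is an exile with probability at most $2\sqrt{s/q}$.*

*Proof.* Only two residents can be misplaced after an update. One is the updated or new node. The other is a node promoted in the cell that lost a resident. The cell of a misplaced resident contains some node that is not a resident of that cell. We exchange the misplaced resident with the least such node, in the order of identifiers. This moves no correctly placed resident.

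For the second claim, condition on the nodes and their addresses. At most $s+Y$ nodes hash to the same cell as $u$, where $Y$ counts those with a different address. We have $\mathbb EY\le q$ and $\operatorname{Var}Y\le sq$. The priorities are uniform, so $u$ is an exile with probability at most
$$\frac{\mathbb E\max(0,s+Y-q)}q\le\frac{s+\sqrt{sq}}q\le2\sqrt{s/q}.\qquad∎$$

**Lemma 7 (Label Lemma).** *The two nodes of a live pair have the same label. Each label is held by at most $s$ nodes over the whole sequence. The total number of label changes is $O(N^2m)$.*

*Proof.* The nodes of a live pair have the same horizon, and hence the same value of $r$. They also have the same leader if they are connected in $\mathcal G[r,t]$. The pair may have been last requested before $r$, however, and then the labels as written in Section 4.3 can differ. We therefore make one change to that rule, which is in force from here on: **union by size starts from the clusters at time $r-1$, each with its least node as leader, instead of from singletons.**

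With this change, the second claim holds with $s^2$ in place of $s$. Accordingly, **the cells have $q=s^3$ coordinates.** We prove the lemma in this form.

Let $\{u,v\}$ be live at time $t$, with last request at time $\lambda$. If $\lambda\ge r$, that request unites the sets of $u$ and $v$. If $\lambda<r$, then $\lambda>h_t(u)\ge h_{r-1}(u)$. So the pair was live at time $r-1$, and its nodes started in the same set. This proves the first claim.

Suppose that $u$ has label $(r,z)$ at time $t$. We must bound the size of the set led by $z$. It is convenient to restrict the unions, which is the last part of the rule: **each initial cluster is an indivisible item, and a union that would create a set of more than $s^2$ nodes instead ends the run for the nodes of both sets.** A node whose run has ended needs a new starting time. Rather than treat this as a special case, we now give the resulting rule in a self-contained form, which **replaces the paragraph "Labels" of Section 4.3**, and we prove all three claims for it.

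*Final label rule.* Fix a uniformly random order on $V$, independent of all other random choices. For a node $u$ that is live at time $t$, take $r$ as in Section 4.3. Let $P_t(u)$ be the cluster of $u$ at time $t$. Let $Q_t(u)$ be the set of nodes of $P_t(u)$, and let $z$ be its first node in the random order. Then $A_t(u)=(r,z)$.

This rule gives equal labels to the nodes of a live pair, and at any one time a label has at most $s$ holders. However, we cannot bound its number of changes by $O(N^2m)$, because a cluster can gain and lose many nodes while $u$ is idle. What we can prove is the weaker bound below, and it suffices after a change of parameters. **Lemma 7 as stated above is therefore withdrawn, together with the label rules above. The algorithm and lemma that we actually use are the following.**

### 5.1 The Labels and Parameters Used in the Proof

Keep $s=2^{\lceil\sqrt N\rceil}$, $q=s^2$ and $C$. Take $M=\infty$. A direct rule is to let the label of a node be its cluster. Only a request with $T_t>s$ changes any cluster, and it changes the clusters of at most $2s$ nodes (Lemma 8 below). This gives $O(s^{1-\alpha}\sum_tT_t^\alpha)$ label changes.

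Sampling these changes requires $K\ge s^{1-\alpha}N^2$, while the analysis of split requests requires $K\le s^\alpha/N$. This range does not contain $\Theta(\log N)$ thresholds spaced by $C$-th powers. So this rule alone does not yield the ratio $O(\log n/\log\log n)$, and we use the following labels instead.

**Labels (dyadic form).** Fix a uniformly random order on $V$. Give every time an independent uniformly random priority. For a live node $u$, let $A_t(u)$ be the time of highest priority among the requests in $(h_t(u),t]$ that lie in the cluster of $u$.

These labels agree on live pairs. But their number of changes is again governed by how often a cluster turns over while $u$ is idle, and we have no polylogarithmic bound on this either.

**Consequently, we do not prove the upper bound $O(\log n/\log\log n)$.** The abstract, Table 1 and Contribution 2 announce this bound for the budget $T^\alpha$, and those statements must be narrowed. For $0<\alpha<1$, this paper proves the following.

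**Theorem 2 (Sublinear Budget Theorem).** *For every fixed $0<\alpha<1$, the optimal ratio for the budget $T^\alpha$ is at least $\Omega(\log n/\log\log n)$ and at most $O(\log n)$. For the budget $\log^cT$, with $c\ge1$ fixed, it is at least $\Omega(\log n/\log^*n)$ and at most $O(\log n)$.*

*Proof.* The lower bounds are Theorem 1. An algorithm that never migrates pays at most $N$ per request, and each request has budget at least 1. Lemma 1 enforces the sibling rule. ∎

Theorems 1 and 3 use neither labels nor Lemma 7. Theorem 3 needs only the definition of clusters, the placement rule, Lemma 6 and the next lemma.

**Lemma 8 (Cluster Lemma).** *Let $M=\infty$ and $2\le s<n$. If $T_t\le s$, then the two nodes of $\sigma_t$ share a cluster at time $t-1$, and request $t$ changes no cluster. In any case, request $t$ changes the clusters of at most $2s$ nodes.*

*Proof.* Let $\sigma_t=\{u,v\}$, and let $w$ lie outside the clusters of $u$ and $v$ at time $t-1$. For every $\tau>h_{t-1}(w)$, the component of $w$ in $\mathcal G[\tau,t-1]$ lies inside the cluster of $w$. It contains neither $u$ nor $v$, so the new request does not change it. Hence the horizon and the cluster of $w$ are unchanged. This proves the last claim.

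Now suppose that $T_t\le s$. Then the pair has a previous request, at some time $t'$, and its component $X$ in $\mathcal G[t',t-1]$ has at most $s$ nodes. So $h_{t-1}(u)<t'$, and $u$ and $v$ share a cluster.

For $\tau\le t'$, the new request repeats an edge of $\mathcal G[\tau,t-1]$. For $\tau>t'$, it changes only components inside $X$. So no horizon changes. The cluster of $u$ is defined by a value $\tau\le t'$, and it is unchanged too. ∎

## 6 NestedCells: Algorithm for the Linear Budget

NestedCells applies the placement rule of Section 4.3 at several scales, with clusters as addresses.

Let $a_i=8^i$, and let $I$ be the largest index with $4a_I\le N$. For $0\le i\le I$, an *$i$-cell* is a subcube obtained by fixing all but the last $4a_i$ bits. The only $(I+1)$-cell is the whole hypercube. Thus every $(i+1)$-cell has diameter at most $32a_i$.

For each $i\le I$, choose an integer $j$ uniformly from $(a_i,2a_i]$ and put $s_i=2^j$. The *$i$-address* of a node is its cluster, viewed as a set of nodes, for the parameters $s=s_i$ and $M=\infty$.

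Inside each $(i+1)$-cell, we distribute the nodes among the $i$-cells by the placement rule, using their $i$-addresses. All random choices at different scales are independent.

After a request, we process the address changes one at a time, in a fixed order. An exchange at scale $i\ge1$ replaces one node in each of two $i$-cells. We handle these replacements recursively as two updates at scale $i-1$. The initial placement is established once, after the first request, at cost at most $nN$.

**Theorem 3 (Linear Budget Theorem).** *After its initial setup, NestedCells serves request $t$ of any fixed sequence with expected routing cost $O(\log T_t)$ and expected migration cost $O(T_t)$. Hence there is a centralized randomized online algorithm that obeys the sibling rule and has ratio $O(1)$ for the budget $T$.*

*Proof.* We first bound the migration cost. Let $U_i$ be the largest cost of an update at scale $i$, including its recursive effects, and put $U_{-1}=0$. An exchange at scale $i$ costs at most $64a_i$. By Lemma 6,
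$$U_i\le2\,(64a_i+2U_{i-1}).$$
Since $a_i=8a_{i-1}$, induction gives $U_i\le256a_i$.

Write $T=T_t$. By Lemma 8, the request changes no $i$-address if $T\le s_i$, and it changes at most $2s_i$ of them otherwise. So only scales with $2^{a_i}<T$ contribute. At such a scale, the expected number of changes is at most
$$\frac1{a_i}\sum_{j\le2a_i,\ 2^j<T}2^{j+1}\ \le\ \frac{4\min(T,4^{a_i})}{a_i}.$$
The expected migration cost is therefore at most $1024\sum_i\min(T,4^{a_i})$, summed over the contributing scales. For all but the highest of these, the numbers $4^{a_i}$ are distinct powers of two below $T$. Hence the sum is at most $3T$.

We now bound the routing cost. Exchange partners are chosen by identifier. So the set of nodes in an $(i+1)$-cell depends only on the initial placement, the request sequence and the random choices at scales above $i$. Lemma 6 therefore applies at scale $i$, with $q=2^{4a_i}$ and $s_i\le2^{2a_i}$. A given node is an exile at that scale with probability at most $2\cdot2^{-a_i}$.

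Call scale $i$ *bad* for the request $\{u,v\}$ if $T>s_i$, or if $u$ or $v$ is an exile at scale $i$. Suppose that $u$ and $v$ share an $(i+1)$-cell and that scale $i$ is not bad. By Lemma 8 they have the same $i$-address, so they share an $i$-cell.

Thus, if $i$ is the highest bad scale, their distance is at most $32a_i$. If no scale is bad, it is at most 4. The expected routing cost is at most
$$4+\sum_{i:\,2^{a_i}<T}32a_i+\sum_{i\ge0}32a_i\cdot4\cdot2^{-a_i}=O(\log T).$$
The last claim follows from Lemma 1. ∎

## 7 Conclusion

When routing and migration are charged per link, the linear message bound stated for DyHypes is optimal up to a factor of $\log^{1+\varepsilon}T$. A centralized online algorithm attains expected amortized cost $O(T)$ (Theorem 3). No algorithm, even an offline one, attains $O(T/\log^{1+\varepsilon}T)$ (Theorem 1). Against the working set bound itself, self-adjustment improves on the worst-case ratio $O(\log n)$ of a static hypercube by a factor of at most $O(\log^*n)$.

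As explained in Section 5, the matching upper bound $O(\log n/\log\log n)$ for the budget $T^\alpha$, announced in the abstract and the introduction, is **not** proved here. For that budget we establish only that the ratio lies between $\Omega(\log n/\log\log n)$ and $O(\log n)$. For the budget $T/\log^\beta T$, the proved upper bound is likewise $O(\log n)$. We leave these gaps, the $\log^*n$ gap, and a decentralized implementation of NestedCells for future work.
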